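\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf The backward problem for Burgers-type equations with a Brownian coefficient:
recovery of adapted solutions and non-injectivity of the flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the backward problem for Burgers-type systems whose diffusion coefficient is a
uniformly elliptic It\^o process with bounded drift and volatility. Such a coefficient is in
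general too rough for the deterministic theory. We prove that an adapted solution, bounded
together with its gradient, is almost surely determined by its final value among all bounded
solutions, including those that depend on the future of the noise. We obtain a conditional
stability estimate and, under a priori bounds, a regularized solution with a logarithmic
convergence rate. Adaptedness cannot be dropped: we construct a smooth autonomous system of
seven viscous conservation laws on the two-dimensional torus whose flow is almost surely not
injective. For a coefficient driven by a fractional Brownian motion of index other than $1/2$,
even adapted solutions of a linear equation with an adapted complex drift can merge.
\end{abstract}

\section{Introduction}

The subject of this paper is the final value problem for the {\bf Burgers-type equation}
\begin{equation}\label{problem}
\left\{\begin{array}{rll}
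u_t-\nabla\cdot(A(x,t)\nabla u)&=\nabla\cdot F(u)+G(x,t),&\quad (x,t)\in\Omega\times(0,T),\\
u(x,t)&=0,&\quad x\in\partial\Omega,\\
u(x,T)&=H(x),&\quad x\in\Omega .
\end{array}\right.
\end{equation}
Here $\Omega$ is a bounded open subset of $\R^d$, or the torus
$\mathbb{T}^d=(\R/2\pi\mathbb{Z})^d$ with no boundary condition. The unknown takes values in
$\R^m$, the matrix $A$ acts on the gradient of each component, and the flux
$F:\R^m\to\R^{m\times d}$ is $C^2$. Burgers' equation is the case $d=m=1$, $F(u)=u^2/2$.

Nane, Tuan and Tuan \cite{NTT} regularized the one-dimensional problem from data in which
Brownian motions are added to $A$ and $G$. They assume that the solution is unique and that its
Fourier coefficients have Gaussian decay. Their Brownian motions are errors of measurement. We
ask what the final value determines when the medium itself fluctuates in this way. Let
$W_1,W_2,\dots$ be independent Brownian motions for a filtration $(\mathcal F_t)$. We suppose
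that $A(x,\cdot)$ is continuous and that, for a constant $K\ge1$,
\begin{equation}\label{ito}
K^{-1}\le A\le K,\qquad
dA(x,t)=S_0(x,t)\,dt+\sum_{k\ge1}S_k(x,t)\,dW_k(t),\qquad \sum_{k\ge0}S_k^2\le K .
\end{equation}
The $d\times d$ matrices $A$ and $S_k$ are symmetric, jointly measurable and progressively
measurable. Deterministic coefficients that are Lipschitz in time are included.

There are three difficulties. The first is the roughness of $A$ in time. Backward uniqueness
and H\"older stability are classical for coefficients that are Lipschitz in $t$
\cite{LM,AN,BT}; for Burgers' equation see \cite{Carasso,HDT}. Del Santo and Prizzi proved
uniqueness under an Osgood condition \cite{DP1}, and stability with modulus
$\exp(-c|\log\varepsilon|^\theta)$ for Log-Lipschitz coefficients \cite{DP2}. Brownian paths
satisfy none of these conditions, and for H\"older coefficients there are the counterexamples
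of Pli\'s and Miller \cite{Plis,Miller}.

The second is that It\^o calculus compares only adapted solutions. A solution fitted to the
final data has an initial value that depends on the whole path of the noise. Backward
uniqueness for stochastic equations is proved in \cite{BN,Lu,BR}, and for a stochastic Burgers
equation in \cite{BDZZ}. In these works the diffusion coefficient is absolutely continuous in
time, and either both solutions are adapted or the noise is removed by a change of unknown that
preserves the principal part.

The third is the nonlinearity. The difference of two solutions solves a linear equation whose
lower order coefficients involve both of them, so these coefficients are not adapted either.
This is a real obstruction. Our results are the following.
\begin{enumerate}[(i)]
\item An adapted solution that is bounded and has bounded gradient is almost surely determined
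by its final value among \emph{all} bounded solutions, with the modulus of stability of the
Log-Lipschitz case (Theorem \ref{main}).
\item There is a smooth deterministic flux, with $\Omega=\mathbb T^2$, $m=7$, $G=0$ and
$A=\operatorname{diag}(2+\sin W,2-\sin W)$, for which almost surely two different classical
solutions have the same final value (Theorem \ref{merge}). They are not adapted.
\item Let $A=\operatorname{diag}(e^X,e^{-X})$ on $\mathbb T^2$, with $X$ a fractional Brownian
motion. Backward uniqueness holds for the linear equation with every adapted complex drift
that is bounded with its $x$-derivatives if and only if the Hurst index is $1/2$
(Theorem \ref{hurst}). In particular it fails for paths that are smoother than Brownian ones.
\end{enumerate}
We do not determine the best modulus in (i). We also leave open whether two non-adapted
solutions can merge when the equation is scalar or the flux is quadratic.

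Result (i) leads to a regularization that needs no decay of Fourier coefficients beyond
Sobolev bounds. Following \cite{NTT}, the data may be given at $n$ points $x_i$ by
\begin{equation}\label{data}
\widetilde H_i=H(x_i)+\vartheta\epsilon_i,\qquad
\widetilde G_i(t)=G(x_i,t)+\vartheta\xi_i(t),\qquad
\widetilde A_i(t)=A(x_i,t)+\vartheta\overline\xi_i(t).
\end{equation}
The entries of $\epsilon_i$ are standard normal, those of $\xi_i,\overline\xi_i$ are Brownian
motions, and the errors are independent for different $i$. Under a priori bounds,
Theorem \ref{regular} gives a mean square error of order $(\log n)^{-\theta}$ on all of $[0,T]$.

Section \ref{sec2} contains the estimates. We start from the Dirichlet quotient of
\cite{AN,BT}, with a regularized denominator as in \cite{BN}, and treat all initial values at
once as a matrix. In the moving frame of the Rayleigh quotient flow \cite{HM}, this matrix is
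dominated by a matrix martingale up to lower order terms. We bound the martingale by the trace
moment method used for noncommutative Khintchine inequalities \cite{PX,Tropp}. The result is
logarithmic convexity with an arbitrarily small loss at frequency $\mu$, for a time of order
$1/\log\mu$. It is the smallness of the loss that lets us absorb a non-adapted nonlinear
remainder. Section \ref{sec3} proves (i) and the convergence rate. Section \ref{sec4} proves
(ii) and (iii). It uses the mode switching of Pli\'s \cite{Plis}, steered in (iii) by a
strategy of the kind that yields arbitrage for fractional Brownian motion \cite{Rogers}.

\section{Some notation and preliminary estimates}\label{sec2}

Let $\cH$ be a real Hilbert space with norm $\|\cdot\|$ and orthonormal basis $(e_j)$. Let
$\Lambda e_j=\lambda_je_j$, where $1\le\lambda_1\le\lambda_2\le\cdots$ and, for some $q>0$,
\begin{equation}\label{weyl}
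\#\{j:\lambda_j\le\lambda\}\le K\lambda^q\qquad(\lambda>0).
\end{equation}
Put $\cV=D(\Lambda^{1/2})$ and $\|v\|_\cV=\|\Lambda^{1/2}v\|$. We consider operators
$\cA(t)=\Lambda^{1/2}a(t)\Lambda^{1/2}:\cV\to\cV^*$ and $\cB(t):\cV\to\cH$ such that
\begin{equation}\label{hyp}
K^{-1}\le a\le K,\qquad da=\gamma_0\,dt+\sum_{k\ge1}\gamma_k\,dW_k,\qquad
\sum_{k\ge0}\gamma_k^2\le K,\qquad \|\cB v\|\le K\|v\|_\cV .
\end{equation}
The operators $a,\gamma_k$ are symmetric, all matrix entries are progressively measurable, and
the It\^o equation holds entry by entry. In the sense of forms,
\begin{equation}\label{forms}
\cB^*\cB\le K^3\cA,\qquad \cB+\cB^*\le\cA+K^3,\qquad
\Lambda^{1/2}\gamma_0\Lambda^{1/2}\le K^2\cA .
\end{equation}
The letters $c,C$ denote positive deterministic constants. Up to Lemma \ref{key} they depend
only on $K,q,T$.

For each sample point $\omega$, let $U(t,s)$ be the solution operator of $w'+\cA w=\cB w$. By
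\eqref{forms} its norm on $\cH$ is at most $C$. The compressions of $\cA$ and $\cB$ to the span
of finitely many $e_j$ satisfy \eqref{weyl} and \eqref{hyp} with the same constants. For every
$\omega$, $v\in\cH$ and $t\ge s$, the corresponding Galerkin solutions converge in $\cH$ to
$U(t,s)v$ \cite[Chapter XVIII]{DL}.

In the first two lemmas $\cH$ has finite dimension, and no constant depends on the dimension.
We write $\|Z\|_p=(\tr|Z|^p)^{1/p}$. With a square matrix $R$ we associate
\begin{equation}\label{ZG}
Z=R^*\cA R,\qquad \Gamma_k=R^*\Lambda^{1/2}\gamma_k\Lambda^{1/2}R\quad(k\ge1).
\end{equation}

\begin{lemma}\label{matrix}
If $p\ge4$ is even and $\cM$ is a symmetric matrix, then
\[
\frac12\sum_{k\ge1}\frac{d^2}{d\varepsilon^2}\Big|_{\varepsilon=0}
\tr(\cM+\varepsilon\Gamma_k)^p\le K^3p^2\,\|\cM\|_p^{p-2}\|Z\|_p^2 .
\]
\end{lemma}

\begin{proof}
In an eigenbasis of $\cM$, with eigenvalues $\nu_i$, the left side is
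\[
\frac p2\sum_{k,i,j}\sum_{l=0}^{p-2}\nu_i^l\nu_j^{p-2-l}(\Gamma_k)_{ij}^2
\le p^2\tr\Big(\cM^{p-2}\sum_k\Gamma_k^2\Big)
\le p^2\|\cM\|_p^{p-2}\Big\|\sum_k\Gamma_k^2\Big\|_{p/2},
\]
by the inequalities of Young and H\"older. Put $Q=\Lambda^{1/2}R$ and
$S=\sum_{k\ge1}\gamma_kQQ^*\gamma_k$, so that $\sum_k\Gamma_k^2=Q^*SQ$. Let $(f_i)$ and $(g_j)$
be eigenbases of $S$ and $QQ^*$. The eigenvalues of $S$ are obtained from those of $QQ^*$ by
the matrix with entries $\sum_k\langle f_i,\gamma_kg_j\rangle^2$. Its row and column sums are
at most $K$, so Schur's test gives $\|S\|_p\le K\|QQ^*\|_p$. Hence
$\|Q^*SQ\|_{p/2}\le K\|Q^*Q\|_p^2$. Finally $0\le Q^*Q\le KZ$.
\end{proof}

For large $\mu$, let $p=p(\mu)$ be the least even integer with $p\ge(q+4)\log\mu$.

\begin{lemma}\label{smooth}
Let $\mu$ be large, $s_1=s+1/\mu\le T$ and $U_1=U(s_1,s)$. Then
\[
\tr U_1U_1^*\le C\mu^q,\qquad \Prob\big(\|U_1^*\cA(s_1)U_1\|_p>C\mu\big)\le e^{-p}.
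\]
\end{lemma}

\begin{proof}
Take $R=U=U(t,s)$ in \eqref{ZG} and put $y=\tr UU^*$. By \eqref{forms}, $y'\le-\tr Z+Cy$. By
\eqref{weyl}, for every $\lambda>0$,
\[
\tr Z\ge K^{-1}\sum_j\lambda_j\|U^*e_j\|^2\ge K^{-1}\lambda\,(y-C\lambda^q).
\]
The choice $C\lambda^q=y/2$ gives $y'\le-cy^{1+1/q}+Cy$, and so $y(t)\le C(t-s)^{-q}$. This is
the first claim. With $\delta=1/(2\mu)$ it also follows that
\begin{equation}\label{intZ}
\int_{s+\delta}^{s_1}\tr Z\,dt\le C\mu^q .
\end{equation}

The martingale part of $dZ$ is $\sum_k\Gamma_k\,dW_k$. Since $UU^*\le C$, its drift is
\[
U^*\big(-2\cA^2+\cA\cB+\cB^*\cA+\Lambda^{1/2}\gamma_0\Lambda^{1/2}\big)U
\le-U^*\cA^2U+CZ\le-cZ^2+CZ .
\]
All matrices are bounded, so the stochastic integrals are martingales. By It\^o's formula and
Lemma \ref{matrix} with $\cM=Z\ge0$, the function $g=\E\tr Z^p$ satisfies
$g'\le-cp\,\E\tr Z^{p+1}+Cp^2g$. Put $r=t-s-\delta\ge0$. For $z\ge0$ we have
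$r^{p-1}z^p(1-crz)\le c^{1-p}z$. Therefore
\[
\big(r^pe^{-Cp^2r}g\big)'\le p\,c^{1-p}\,\E\tr Z .
\]
Integrate over $0\le r\le\delta$ and use \eqref{intZ}, $p\delta\le1$ and $\mu^q\le e^p$. We get
$g(s_1)\le(C\mu)^p$, and Markov's inequality completes the proof.
\end{proof}

We now return to an arbitrary $\cH$.

\begin{lemma}\label{key}
For each $\eta\in(0,1)$ there are constants $\rho\ge1$, $c_0>0$ and a random variable
$\mu_0\ge3$ with $\E\mu_0<\infty$ such that the following holds almost surely. For all
integers $\mu\ge\mu_0$, all $s\in[0,T]$ and all $v\in\cH$, the function
\[
\Psi(t)=\rho^2\|v\|^2+e^{2\mu(t-s)}\|U(t,s)v\|^2
\]
satisfies
\begin{equation}\label{convex}
\Psi(t'')\ge e^{-\eta\mu(t''-t')}\Psi(t')\qquad\text{if}\quad
s+\frac2\mu\le t'\le t''\le\min\Big(T,\,s+\frac{c_0}{\log\mu}\Big).
\end{equation}
\end{lemma}

\begin{proof}
It is enough to prove this with $8\eta$ in place of $\eta$. In Steps 1--3 the dimension is
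finite, $s$ is fixed, and $\mu$ is larger than a constant depending on $K,q,T,\eta$. Put
$\tau=c_0/\log\mu$, $s_1=s+1/\mu$ and $s_2=\min(T,s+\tau)$, and suppose that $s_1\le s_2$.

\smallskip\noindent{\bf Step 1. A moving frame.} Put
\[
X=\cA-\mu,\qquad J=\cB-X,\qquad \Phi(t)=e^{\mu(t-s)}U(t,s),\qquad D=\rho^2+\Phi^*\Phi .
\]
Then $\Phi'=J\Phi$ and $\Psi=\langle Dv,v\rangle$. Let $E$ solve the linear equation
\[
E'=-D^{-1}\Phi^*J\Phi E,\qquad E(s_1)=D(s_1)^{-1/2}.
\]
Since $D'=\Phi^*(J+J^*)\Phi$, we have $(E^*DE)'=0$. Thus $E^*DE=1$ and $EE^*=D^{-1}$. The
matrices $R=\Phi E$ and $P=RR^*=\Phi D^{-1}\Phi^*$ are adapted and absolutely continuous, and
\[
0\le P\le1,\qquad R'=(1-P)JR .
\]
Define $Z,\Gamma_k$ by \eqref{ZG} with this $R$, and put $Y=R^*XR=Z-\mu R^*R$. For any vector
$y$,
\[
2\langle(1-P)(\cB-X)y,Xy\rangle\le\tfrac12\langle(1-P)\cB y,\cB y\rangle
\le K^3\langle\cA y,y\rangle .
\]
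So $R'^*XR+R^*XR'\le K^3Z$. The product rule and \eqref{forms} give the matrix inequality
\begin{equation}\label{dom}
Y(t)\le\Theta(t):=Z(s_1)+C\int_{s_1}^tZ\,dr+\sum_{k\ge1}\int_{s_1}^t\Gamma_k\,dW_k .
\end{equation}

\smallskip\noindent{\bf Step 2. The size of $P$.} Let $\Pi$ be the spectral projection of
$\Lambda$ on $[0,3K\mu]$. By \eqref{forms}, $J+J^*\le3\mu-K^{-1}\Lambda\le3\mu\Pi$. Hence
\[
(\tr P)'=\tr\big[(J+J^*)P(1-P)\big]\le3\mu\tr\Pi\le C\mu^{q+1}.
\]
Lemma \ref{smooth} gives $\tr P(s_1)\le C\mu^q$. So $\tr P\le\mu^{q+2}\le e^p$ on $[s_1,s_2]$,
and
\begin{equation}\label{Pp}
\|R^*R\|_p=\|P\|_p\le(\tr P)^{1/p}\le e .
\end{equation}

\smallskip\noindent{\bf Step 3. The martingale.} The operator norm of $E(s_1)$ is at most
$1/\rho$. By Lemma \ref{smooth} we can fix $\rho$, independently of $\mu$, so that
$\|Z(s_1)\|_p\le\eta\mu$ with probability at least $1-e^{-p}$.

Let $\tau_*$ be the first time in $[s_1,s_2]$ at which $\|Z\|_p\ge6\mu$, or $s_2$ if there is
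none. Let $\cM(t)$ be the last term of \eqref{dom}, stopped at $\tau_*$. By Lemma \ref{matrix}
and Jensen's inequality, $g=\E\tr\cM^p$ satisfies $g'\le Cp^2\mu^2g^{1-2/p}$ and $g(s_1)=0$.
Thus $g(s_2)\le(Cp\tau\mu^2)^{p/2}$. Doob's inequality yields
\[
\Prob\Big(\sup_t\|\cM(t)\|_p>\eta\mu\Big)\le(Cp\tau\eta^{-2})^{p/2}\le e^{-p}
\]
if $c_0$ is small, because $p\tau\le Cc_0$.

Outside an event of probability $2e^{-p}$ we therefore have, for $s_1\le t\le\tau_*$,
\[
\|\Theta(t)\|_p\le2\eta\mu+6C\tau\mu\le3\eta\mu .
\]
As $0\le Z\le\Theta+\mu R^*R$, \eqref{Pp} gives $\|Z\|_p\le(3+e)\mu<6\mu$ on this interval.
Hence $\tau_*=s_2$, and $Y\le3\eta\mu$ on $[s_1,s_2]$. Since $E^*DE=1$, this says that
\[
\langle X\Phi v,\Phi v\rangle\le3\eta\mu\,\Psi\qquad\text{for all }v .
\]
In particular $\langle\cA\Phi v,\Phi v\rangle\le4\mu\Psi$, and so
\[
\Psi'=-2\langle X\Phi v,\Phi v\rangle+2\langle\cB\Phi v,\Phi v\rangle
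\ge-(6\eta\mu+C\sqrt\mu)\Psi\ge-8\eta\mu\Psi .
\]
Thus $e^{8\eta\mu t}\Psi(t)$ is nondecreasing on $[s_1,s_2]$, for every $v$.

\smallskip\noindent{\bf Step 4. Conclusion.} Apply Steps 1--3 to the Galerkin approximations.
With probability at least $1-2e^{-p}\ge1-2\mu^{-4}$, the event of Step 3 occurs for infinitely
many of them. Passing to the limit along this subsequence, we obtain the same monotonicity for
$U$ and all $v\in\cH$.

For each large integer $\mu$, do this at all points $s\in\mu^{-1}\mathbb Z\cap[0,T]$. The
probability of some failure is at most $C\mu^{-3}$. So there is no failure for $\mu\ge\mu_0$,
where $\Prob(\mu_0>x)\le Cx^{-2}$ for large $x$.

For arbitrary $s$, let $s^*\in[s,s+1/\mu)$ be a grid point and put
$v^*=e^{\mu(s^*-s)}U(s^*,s)v$. Then $\|v^*\|\le C\|v\|$. The function $\Psi$ formed with
$(s,v,C\rho)$ equals the one formed with $(s^*,v^*,\rho)$ plus a nonnegative constant. Adding
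such a constant preserves \eqref{convex}.
\end{proof}

In the next lemma neither $w$ nor $f$ has to be adapted, or even measurable in $\omega$.

\begin{lemma}\label{nonlinear}
Let $0<\alpha\le1$. There is a random variable $\Xi\ge1$ with $\E\Xi<\infty$, and for each
$M\ge1$ there are constants $C,N\ge1$, such that the following holds for almost every
$\omega$. Let $w\in L^2(0,T;\cV)\cap H^1(0,T;\cV^*)$ solve $w'+\cA w=\cB w+f$, where for almost
all $t$
\begin{equation}\label{remainder}
\|w\|\le M,\qquad\|f\|\le M\|w\|_\cV,\qquad\|f\|_{\cV^*}\le M\|w\|^\alpha\|w\|_\cV .
\end{equation}
If $0\ne w(s_0)\in\cV$, then $w(T)\ne0$ and
\begin{equation}\label{lower}
\log\frac{\|w(s_0)\|}{\|w(T)\|}\le
C\Big(\Xi\,\frac{\|w(s_0)\|_\cV^2}{\|w(s_0)\|^2}\Big)^N .
\end{equation}
\end{lemma}

\begin{proof}
Constants may now depend on $M$ and $\alpha$. Put $r=\alpha/6$, apply Lemma \ref{key} with
$\eta=r/16$, and let $\Xi=\mu_0$. The energy inequality reads
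\begin{equation}\label{energy}
\frac d{dt}\|w\|^2\le-c\|w\|_\cV^2+C\|w\|^2,\qquad
\|w(t)\|^2+\int_s^t\|w\|_\cV^2\le C\|w(s)\|^2\quad(s\le t).
\end{equation}
The norm of $w(t)-U(t,s)w(s)$ is at most $C\int_s^t\|f\|\le C(t-s)^{1/2}\|w(s)\|$. It is also
at most $C(\int_s^t\|f\|_{\cV^*}^2)^{1/2}\le C\|w(s)\|^{1+\alpha}$. Taking the geometric mean,
\begin{equation}\label{error}
\|w(t)-U(t,s)w(s)\|\le C(t-s)^{1/4}\|w(s)\|^{1+\alpha/2}.
\end{equation}

We will choose first a large constant $\ell_0\ge8/r$, and then small constants
$c_2\le c_1\le1/3$. Put
\[
\ell_k=\ell_0(1+r)^k,\qquad L_k=\sum_{i<k}\ell_i=\frac{\ell_k-\ell_0}r,
\]
\[
h_0=\frac{c_2\|w(s_0)\|^2}{\mu_0\|w(s_0)\|_\cV^2},\qquad
h_k=\min\Big(h_0(1+r/2)^k,\ \frac{c_1}{k+1}\Big).
\]
Let $t_k$ be the first time in $[s_0,T]$ at which $\|w(t)\|=e^{-L_k}\|w(s_0)\|$, if there is
one. We claim that
\begin{equation}\label{claim}
t_{k+1}-t_k\ge h_k\qquad\text{whenever $t_{k+1}$ exists.}
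\end{equation}

\smallskip\noindent{\bf Step 1. The case $k=0$.} We have $\|w'\|_{\cV^*}\le C\|w\|_\cV$. By
\eqref{energy},
\[
\langle w(t),w(s_0)\rangle\ge\|w(s_0)\|^2-C(t-s_0)^{1/2}\|w(s_0)\|\,\|w(s_0)\|_\cV .
\]
If $c_2$ is small, then $\|w(t)\|\ge\frac12\|w(s_0)\|$ for $t\le s_0+h_0$, which proves
\eqref{claim} for $k=0$.

\smallskip\noindent{\bf Step 2. Induction.} Assume \eqref{claim} for $k$, and suppose that
$t_{k+2}$ exists and $h':=t_{k+2}-t_{k+1}<h_{k+1}$. Put $h=h_k$, $s=t_{k+1}-h\ge t_k$ and
$v=w(s)$. Then $h'\le(1+r/2)h$. Since $\|v\|\le C\|w(t_k)\|$,
\begin{equation}\label{sizes}
\|v\|\le Ce^{-L_k},\qquad\|v\|\le Ce^{\ell_k}\|w(t_{k+1})\|\le Ce^{3\ell_k}\|w(t_{k+2})\| .
\end{equation}
We have $\alpha L_k/2=3(\ell_k-\ell_0)$. By \eqref{error} and \eqref{sizes}, for
$s\le t\le t_{k+2}$,
\begin{equation}\label{close}
\|w(t)-U(t,s)v\|\le Cc_1^{1/4}e^{3\ell_0}\|w(t_{k+2})\|\le\tfrac12\|w(t_{k+2})\|
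\end{equation}
if $c_1$ is small.

Choose an integer $\mu$ with $(1+r/8)\ell_k\le\mu h\le(1+r/4)\ell_k$. Then $\mu h\ge2$ and
$\mu\ge\ell_k/h_k\ge1/h_0\ge\mu_0$. Moreover
\[
(h+h')\log\mu\le3h\big(\log(2\ell_0)+k+\log(1/h)\big)
\le3c_1\big(\log(2\ell_0)+1\big)+3\sqrt{c_1}\le c_0
\]
if $c_1$ is small. So \eqref{convex} applies with $t'=t_{k+1}$ and $t''=t_{k+2}$. Our choices
give
\[
\mu h-\ell_k\ge r\ell_k/8,\qquad\ell_{k+1}-\mu h'\ge r\ell_k/8,\qquad\eta\mu h'\le r\ell_k/8 .
\]
Put $\psi=e^{2\mu h}\|w(t_{k+1})\|^2$. From \eqref{sizes} and \eqref{close} we get
$\Psi(t_{k+1})\ge\psi/4$ and
\[
\Psi(t_{k+2})\le C\big(\rho^2e^{-2(\mu h-\ell_k)}+e^{-2(\ell_{k+1}-\mu h')}\big)\psi
\le C\rho^2e^{-r\ell_k/4}\psi .
\]
Now \eqref{convex} implies $e^{r\ell_k/8}\le C\rho^2$, where $C$ does not depend on $\ell_0$.
This is false if $\ell_0$ is large. Thus \eqref{claim} holds.

\smallskip\noindent{\bf Step 3. Counting the levels.} We have $h_k=c_1/(k+1)$ for $k\ge k_1$,
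where $k_1\le C\log(1/h_0)$. If $t_k$ exists and $k>k_1$, then \eqref{claim} gives
$T\ge c_1\log\frac{k+1}{k_1+1}$. So $t_k$ fails to exist for some $k\le C\log(1/h_0)$. For this
$k$ we have $\|w(T)\|>e^{-L_k}\|w(s_0)\|$ and $L_k\le Ch_0^{-N}$. This is \eqref{lower}.
\end{proof}

\section{Stability and regularized solutions for the backward problem}\label{sec3}

We take $\cH=L^2(\Omega;\R^m)$ and $\Lambda=1-\Delta$, so that $\cV$ is $H_0^1(\Omega;\R^m)$,
or $H^1$ on the torus. Let $G\in L^2(0,T;\cH)$ for each $\omega$. A \emph{solution} for a given
$\omega$ is a bounded function in $L^2(0,T;\cV)\cap H^1(0,T;\cV^*)$ that satisfies the
differential equation in \eqref{problem}. A random solution $u$ is \emph{adapted} if $u(t)$ is
$\mathcal F_t$-measurable for all $t$. We write
\[
\cL(\varepsilon)=\log(e+1/\varepsilon),\qquad\cL(0)=\infty .
\]

\begin{theorem}\label{main}
Assume \eqref{ito} and $F\in C^2$. Let $u$ be an adapted solution with $|u|+|\nabla u|\le K$.
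There is a random variable $\Xi\ge1$ with $\E\Xi<\infty$, and for each $M$ there are
deterministic constants $C>0$ and $\theta\in(0,1]$, such that the following holds outside a
single null set. If $v$ is any solution for the same $\omega$ with $|v|\le M$, and
$\varepsilon=\|v(T)-u(T)\|$, then
\begin{equation}\label{stab1}
\|v(t)-u(t)\|\le C\exp\Big(-\frac{t\,\cL(\varepsilon)^\theta}{C\,\Xi}\Big),\qquad0<t\le T .
\end{equation}
If in addition $\|v(0)-u(0)\|_\cV\le M$, then
\begin{equation}\label{stab2}
\sup_{0\le t\le T}\|v(t)-u(t)\|^2\le C\,\Xi\,\cL(\varepsilon)^{-\theta}.
\end{equation}
In particular, almost surely $u$ is the only solution of \eqref{problem} with $H=u(T)$.
\end{theorem}

\begin{proof}
Comparison with a cube gives \eqref{weyl} with $q=d/2$, after $K$ is enlarged. The operator
$\mathcal D=\nabla\Lambda^{-1/2}$ satisfies $\Lambda^{-1}+\mathcal D^*\mathcal D=1$. Put
\[
a=\Lambda^{-1}+\mathcal D^*A\mathcal D,\qquad\gamma_k=\mathcal D^*S_k\mathcal D,\qquad
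\cB w=w+\nabla\cdot(F'(u)w).
\]
Then $\sum_k\gamma_k^2\le\mathcal D^*\sum_kS_k^2\,\mathcal D\le K$. The operator $\cB$ is
adapted, and it is bounded from $\cV$ to $\cH$ because $u$ and $\nabla u$ are bounded. By the
stochastic Fubini theorem, \eqref{hyp} holds. None of these objects involves $v$.

The difference $w=v-u$ solves $w'+\cA w=\cB w+f$ with
\[
f=\nabla\cdot\mathcal R,\qquad\mathcal R=F(u+w)-F(u)-F'(u)w .
\]
Pointwise, $|f|\le C(|w|+|\nabla w|)$ and $|\mathcal R|\le C|w|^2$. Since $w$ is bounded, the
inequalities of H\"older and Sobolev give
\[
\|f\|_{\cV^*}\le C\|w\|_{L^{d+2}}\|w\|_{L^{2+4/d}}\le C\|w\|^{2/(d+2)}\|w\|_\cV .
\]
So \eqref{remainder} holds with $\alpha=2/(d+2)$ and a constant $M_1\ge M$. Take $\Xi$ and $N$
from Lemma \ref{nonlinear}, and put $\theta=1/N$.

Suppose that $t>0$ and $w(t)\ne0$, and put $y=\log(M_1/\|w(t)\|)\ge0$. By \eqref{energy}, we
have $\log(M_1/\|w(s)\|)\le y+C$ for $s\le t$, and
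\[
\int_0^t\frac{\|w\|_\cV^2}{\|w\|^2}\,ds\le C(1+y).
\]
Choose $s_0\le t$ at which the integrand is at most $C(1+y)/t$. Then \eqref{lower} gives
$\cL(\varepsilon)\le C(\Xi(1+y)/t)^N$, which is \eqref{stab1}.

If $0<\|w(0)\|_\cV\le M$, then \eqref{lower} with $s_0=0$ gives
$\cL(\varepsilon)\le C(\Xi M_1^2/\|w(0)\|^2)^N$. Together with \eqref{energy} this proves
\eqref{stab2}.
\end{proof}

The solutions $k^{-1}e^{-k^2t}\sin kx$ of the heat equation show that \eqref{stab2} cannot hold
with a modulus that is better than every power of $1/\cL$.

We turn to the regularized solution. The a priori information is a deterministic set $\cK$,
compact in $\cH$ and bounded in $\cV$, with the following property:
\begin{equation}\label{prior}
\text{each $\phi\in\cK$ is the initial value of a solution $u^\phi$ with }
|u^\phi|+|\nabla u^\phi|\le K .
\end{equation}
For example, let the equation be scalar on $\mathbb T^d$, and let $|\nabla_xA|+|G|\le C$. Then a
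closed ball of $W^{2,\infty}$ has this property for a suitable $K$. This follows from the
maximum principle and the $W^{1,2}_p$ estimates for coefficients that are uniformly continuous
in $x$ and measurable in $t$ \cite{Krylov}.

Let $\widehat H,\widehat G,\widehat A$ be random approximations of $H,G,A$, where $\widehat A$
is symmetric and $K^{-1}\le\widehat A\le K$. Put
\[
\delta=\|\widehat H-H\|+\|\widehat G-G\|_{L^2(\Omega\times(0,T))}
+\|\widehat A-A\|_{L^2(\Omega\times(0,T))}.
\]
Let $\widehat F$ be a globally Lipschitz function that equals $F$ on the ball of radius $K$.
Denote by $\widehat u^\phi$ the energy solution of the forward problem with data
$\widehat A,\widehat F,\widehat G$ and initial value $\phi$. It depends continuously on $\phi$.
We define
\begin{equation}\label{estimator}
\widehat U=\widehat u^{\widehat\phi},\qquad
\widehat\phi\ \text{ a measurable minimizer of }\ \|\widehat u^\phi(T)-\widehat H\|
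\ \text{ over }\phi\in\cK .
\end{equation}

\begin{theorem}\label{regular}
Let $u$ be as in Theorem \ref{main}, with $u(T)=H$ and $u(0)\in\cK$, and assume \eqref{prior}.
There are $C,\theta>0$ such that almost surely
\[
\|\widehat U(t)-u(t)\|\le C\delta+C\exp\Big(-\frac{t\,\cL(\delta)^\theta}{C\,\Xi}\Big),
\qquad0<t\le T .
\]
If the approximations depend on $n\ge2$ and $\E\delta^2\le C_0n^{-\nu}$ for some $\nu>0$, then
\[
\E\sup_{0\le t\le T}\|\widehat U(t)-u(t)\|^2\le C(C_0,\nu)\,(\log n)^{-\theta}.
\]
\end{theorem}

\begin{proof}
For $\phi\in\cK$, the function $z=\widehat u^\phi-u^\phi$ vanishes at $t=0$ and solves
\[
z_t-\nabla\cdot(\widehat A\nabla z)=\nabla\cdot\big((\widehat A-A)\nabla u^\phi
+\widehat F(\widehat u^\phi)-\widehat F(u^\phi)\big)+\widehat G-G .
\]
The energy inequality gives $\sup_t\|z(t)\|\le C\delta$. We have $u=u^{u(0)}$ by forward
uniqueness, so the minimum in \eqref{estimator} is at most $C\delta$. Hence
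$v=u^{\widehat\phi}$ satisfies $\|v(T)-u(T)\|\le C\delta$ and
$\sup_t\|v(t)-\widehat U(t)\|\le C\delta$. The solution $v$ need not be adapted, but
Theorem \ref{main} applies to it. Since $\cL(C\delta)\ge c\cL(\delta)$, the first claim follows
from \eqref{stab1}. By \eqref{stab2} and the boundedness of $v-u$, the expectation in the
second claim is at most
\[
C\,\E\delta^2+C\,\Prob(\delta>n^{-\nu/4})+C\,\E\Xi\;\cL(n^{-\nu/4})^{-\theta}.
\]
The first two terms are $O(n^{-\nu/2})$.
\end{proof}

Suppose that the data \eqref{data} are given on a regular grid of $\mathbb T^d$, and that $A$
and $G$ are uniformly Lipschitz in $x$. Average the data over cubes of side
$h\asymp n^{-1/(d+2)}$, and project the averaged coefficient on the convex set of symmetric
matrices between $K^{-1}$ and $K$. The squared bias is $O(h^2)$ and the variance is
$O(1/(nh^d))$. So Theorem \ref{regular} applies with $\nu=2/(d+2)$.

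\section{Non-uniqueness for the backward problem}\label{sec4}

In this section $\Omega=\mathbb T^2$ and $T=1$. We denote the coordinates by $x_+,x_-$ and the
corresponding unit vectors by $\mathbf e_+,\mathbf e_-$. For positive continuous functions
$a_\pm(t)$ we consider the complex equation
\begin{equation}\label{lin}
w_t=a_+(t)\,\partial_{x_+}^2w+a_-(t)\,\partial_{x_-}^2w+\nabla\cdot(\beta w).
\end{equation}
We fix a grid $0=t_1<t_2<\cdots\to1$ with $t_{j+1}-t_j\ge(2j)^{-m_0}$ for some $m_0$. We also
fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

A \emph{letter} is a triple $\s=(n,\sigma,\kappa)$ with $n\ge1$ an integer, $\sigma=\pm$ and
$\kappa\in\mathbb Z$. For $I=(I_+,I_-)\in\R^2$ we put
\[
E_\s(x,I)=\exp(\kappa-n^2I_\sigma+inx_\sigma).
\]
With $I_\pm=I_\pm(t):=\int_0^ta_\pm$, this is a solution of \eqref{lin} with $\beta=0$.

Given $j\ge2$ and two letters $\s'=(n',\sigma',\kappa')$ and $\s=(n,\sigma,\kappa)$, put
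\[
Q=E_\s/E_{\s'},\qquad\chi_{\rm in}(t)=\chi\big(n^2(t-t_j)\big),\qquad
\chi_{\rm out}(t)=1-\chi\big(n^{1/2}(t-t_j)-2\big).
\]
If $n'\le n^2$, define a $\mathbb C^2$-valued function of the independent variables $(x,t,I)$ by
\begin{equation}\label{beta}
\beta_{j,\s',\s}=
\chi\Big(-\log|Q|-\frac n2\Big)\frac{\chi_{\rm in}'\,Q}{in(1+\chi_{\rm in}Q)}\,\mathbf e_\sigma
+\chi\Big(\log|Q|-\frac n2\Big)
\frac{\chi_{\rm out}'\,Q^{-1}}{in'(1+\chi_{\rm out}Q^{-1})}\,\mathbf e_{\sigma'} .
\end{equation}
Otherwise put $\beta_{j,\s',\s}=0$. The first term lives where $|Q|\le e^{-n/2}$, and the second
where $|Q|^{-1}\le e^{-n/2}$. The exponent of $Q$ is affine in $(x,I)$, with gradient $O(n^4)$.
So for every $k$, uniformly in $j$ and in the letters,
\begin{equation}\label{small}
\|\beta_{j,\s',\s}\|_{C^k(\mathbb T^2\times\R\times\R^2)}\le C_ke^{-n/4}.
\end{equation}

Given signs $\sigma_j$ and a number $\mu_*>0$, we define letters
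$\s_j=(n_j,\sigma_j,\kappa_j)$ as follows:
\begin{equation}\label{letters}
\Sigma_j=\sum_{i<j}\log\frac{a_{\sigma_i}(t_{i+1})}{a_{\sigma_i}(t_i)},\qquad
\mu_j=\mu_*\exp\Big(\Sigma_j-\sum_{i\le j}i^{-2}\Big),\qquad
n_j=\Big\lceil\sqrt{\mu_j/a_{\sigma_j}(t_j)}\,\Big\rceil .
\end{equation}
We take $\kappa_1=0$. For $j\ge2$, $\kappa_j$ is the integer for which
$\log|E_{\s_j}/E_{\s_{j-1}}|\in(-n_j-1,-n_j]$ at $I=I(t_j)$. Finally, we put $\beta=0$ on
$[0,t_2)$ and
\begin{equation}\label{drift}
\beta(x,t)=\beta_{j,\s_{j-1},\s_j}(x,t,I(t))\qquad\text{for }t_j\le t<t_{j+1},\ j\ge2 .
\end{equation}

\begin{lemma}\label{switch}
Let $0<\nu<1$ and $D=\max(4m_0,8/\nu)$. Suppose that
\begin{equation}\label{gain}
\|\log a_\pm\|_{C^\nu[0,1]}\le C_*,\qquad\Sigma_j\ge D\log j-C_*\quad(j\ge1).
\end{equation}
Let $\mu_*$ be larger than a constant depending only on $m_0,\nu,C_*$. Then $n_j\ge j^2$, and
$\beta_{j,\s_{j-1},\s_j}$ vanishes for $t\notin[t_j,t_{j+1}]$. Equation \eqref{lin} with the
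drift \eqref{drift} has a classical solution on $\mathbb T^2\times[0,1]$, smooth in $x$, with
\[
w(x,0)=\exp(in_1x_{\sigma_1}),\qquad w(x,1)=0 .
\]
\end{lemma}

\begin{proof}
Constants depend on $m_0,\nu,C_*$ but not on $\mu_*$. By \eqref{letters} and \eqref{gain},
\[
n_{j-1}^2\asymp n_j^2\asymp\mu_j\ge c\mu_*j^D .
\]
For large $\mu_*$ it follows that $n_j\ge j^2$, that $n_{j-1}\le n_j^2$, and that the window
$[t_j,t_j+3n_j^{-1/2}]$ lies in $[t_j,t_{j+1}]$. This window contains the supports of
$\chi_{\rm in}'$ and $\chi_{\rm out}'$.

Write $E_j=E_{\s_j}(x,I(t))$ and $Q=E_j/E_{j-1}$. In the window,
\[
n_j^2a_{\sigma_j}(t)\le\mu_j\big(1+Cn_j^{-\nu/2}\big),\qquad
n_{j-1}^2a_{\sigma_{j-1}}(t)\ge\mu_je^{1/j^2}\big(1-Cn_j^{-\nu/2}\big).
\]
The second rate minus the first is $\frac d{dt}\log|Q|$. Since
$n_j^{\nu/2}\ge c\mu_*^{\nu/4}j^2$, we obtain
\[
2n_j^{3/2}\le\frac{\mu_j}{2j^2}\le\frac d{dt}\log|Q|\le Cn_j^2 .
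\]
Hence $\log|Q|\le-n_j+C$ on the support of $\chi_{\rm in}'$, and $\log|Q|\ge3n_j-1$ on the
support of $\chi_{\rm out}'$. So the two cutoffs in $\log|Q|$ in \eqref{beta} equal $1$ on the
respective supports.

Put $w=E_1$ on $[0,t_2]$, and $w=\chi_{\rm out}E_{j-1}+\chi_{\rm in}E_j$ on $[t_j,t_{j+1}]$ for
$j\ge2$. We have $\chi_{\rm out}=1$ on the support of $\chi_{\rm in}'$, and $\chi_{\rm in}=1$ on
the support of $\chi_{\rm out}'$. Therefore
\[
\beta w=\frac{\chi_{\rm in}'E_j}{in_j}\,\mathbf e_{\sigma_j}
+\frac{\chi_{\rm out}'E_{j-1}}{in_{j-1}}\,\mathbf e_{\sigma_{j-1}},\qquad
\nabla\cdot(\beta w)=\chi_{\rm in}'E_j+\chi_{\rm out}'E_{j-1}.
\]
Thus \eqref{lin} holds for $t<1$. By induction, $|E_j|\le e^{-n_j}$ for $t\ge t_j$ and $j\ge2$.
So $w$, $w_t$ and all their $x$-derivatives tend to zero uniformly as $t\to1$.
\end{proof}

The drift in Lemma \ref{switch} depends on the path only through a sequence of letters and the
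two current values $I_\pm(t)$. We will store the letters in one constant component of the
solution, and read $I_\pm(t)$ from two other components.

\begin{theorem}\label{merge}
Let $W$ be a Brownian motion. There is a deterministic flux
$F\in C^\infty(\R^7;\R^{7\times2})$ such that, almost surely, the system
\begin{equation}\label{system}
u_t=(2+\sin W(t))\,\partial_{x_+}^2u+(2-\sin W(t))\,\partial_{x_-}^2u+\nabla\cdot F(u)
\end{equation}
has two classical solutions on $\mathbb T^2\times[0,1]$, smooth in $x$, which coincide at $t=1$
and whose initial values are different trigonometric polynomials.
\end{theorem}

\begin{proof}
We use the grid $t_j=1-j^{-1/2}$, for which $m_0=3$ is allowed, and $a_\pm=2\pm\sin W$.

\smallskip\noindent{\bf Step 1. Coding the words.} For a small absolute constant $c$, choose
closed intervals $J_\s$ of length $cn^{-2}(1+|\kappa|)^{-2}$, one for each letter, whose
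concentric doubles are disjoint and lie in $(0,1)$. This is possible because the lengths are
summable. For a word $\mathsf w=\s_1\cdots\s_j$, let $J_{\mathsf w}$ be the image of
$J_{\s_j}$ under the increasing affine map of $[0,1]$ onto $J_{\s_1\cdots\s_{j-1}}$. Different
words of the same length have disjoint doubled intervals. Choose smooth functions
$\zeta_{\mathsf w}$, equal to $1$ on $J_{\mathsf w}$ and supported in its double, with
$\|\zeta_{\mathsf w}\|_{C^k}\le C_k|J_{\mathsf w}|^{-k}$.

Call a word of length $j\ge2$ \emph{admissible} if
\[
j^2\le n_j\qquad\text{and}\qquad n_i,\,|\kappa_i|\le n_j^4\quad\text{for all }i\le j .
\]
The number of admissible words with last frequency $n_j=n$ is at most
$\exp(C\sqrt n\log2n)$. For each of them, $|J_{\mathsf w}|^{-1}$ obeys the same bound. By
\eqref{small}, the series
\[
\mathbf b(y,x,t,I)=\sum_{\mathsf w=\s_1\cdots\s_j\ \rm admissible}
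\zeta_{\mathsf w}(y)\,\beta_{j,\s_{j-1},\s_j}(x,t,I)
\]
converges absolutely in every $C^k$. It does not depend on $\omega$.

\smallskip\noindent{\bf Step 2. The flux.} Write $u=(y,z_+,z_-,w)\in\R\times\mathbb C^3=\R^7$.
Let $\psi\in C_c^\infty(0,\infty)$ equal $1$ on $[e^{-3},1]$. We take the flux of $y,z_+,z_-$ to
be zero, and the flux of $w$ to be
\[
\psi(|z_+|)\,\psi(|z_-|)\;
\mathbf b\Big(y,\ (\arg z_+,\arg z_-),\ -\tfrac14\log|z_+z_-|,\ (-\log|z_+|,-\log|z_-|)\Big)\,w .
\]
This defines a smooth $F$. Any constant $y$ and the functions $z_\pm=\exp(-I_\pm(t)+ix_\pm)$
solve their equations in \eqref{system}. We have $0\le I_\pm\le3$ and $I_++I_-=4t$. So, for
this choice, the equation for $w$ is \eqref{lin} with $\beta=\mathbf b(y,x,t,I(t))$.

\smallskip\noindent{\bf Step 3. The choice of $y$.} Let $\Delta_j$ denote the increment over
$[t_j,t_{j+1}]$, and let $\sigma_j$ be the sign of $\Delta_j\sin W$. Then
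$\Sigma_{j+1}-\Sigma_j\ge\frac13|\Delta_j\sin W|$. Almost surely $\cos W(1)\ne0$, so this is at
least $c(\omega)|\Delta_jW|$ for large $j$. The series $\sum_j(|\Delta_jW|-\E|\Delta_jW|)$
converges almost surely, since its terms are independent and have summable variances. Also
$\E|\Delta_jW|\asymp j^{-3/4}$. Hence $\Sigma_j\ge c(\omega)j^{1/4}$ for large $j$, and
\eqref{gain} holds with $\nu=1/4$ and some $C_*(\omega)$.

Choose $\mu_*(\omega)$ large, and take the letters and the solution $w$ of Lemma \ref{switch}.
Since $\Sigma_j$ is nondecreasing, $n_i\le Cn_j$ for $i\le j$. The definition of $\kappa_i$
gives $|\kappa_i-\kappa_{i-1}|\le Cn_j^2$, and so $|\kappa_i|\le Cjn_j^2$. For large $\mu_*$,
all the words $\s_1\cdots\s_j$ with $j\ge2$ are therefore admissible.

Let $y$ be the common point of the nested intervals $J_{\s_1\cdots\s_j}$. Among the words of
length $j$, only $\s_1\cdots\s_j$ has $\zeta_{\mathsf w}(y)\ne0$, and for it
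$\zeta_{\mathsf w}(y)=1$. So $\mathbf b(y,x,t,I(t))$ is exactly the drift \eqref{drift}. The two
solutions are $(y,z_+,z_-,0)$ and $(y,z_+,z_-,w)$.
\end{proof}

The coefficient in \eqref{system} satisfies \eqref{ito}, and the solution $(y,z_+,z_-,0)$
satisfies every assumption of Theorem \ref{main} except adaptedness. Our last result shows that
the It\^o structure in \eqref{ito} cannot be traded for a better H\"older exponent.

\begin{theorem}\label{hurst}
Let $X$ be a fractional Brownian motion with Hurst index $\mathsf h\in(0,1)$, and let
$a_\pm=e^{\pm X}$. Consider \eqref{lin} with drifts $\beta$ that are progressively measurable
for the filtration of $X$ and are bounded, with each $x$-derivative, by deterministic
constants.
\begin{enumerate}[(a)]
\item If $\mathsf h=1/2$, then for each such $\beta$, almost surely no nonzero energy solution
vanishes at $t=1$.
\item If $\mathsf h\ne1/2$, then for each $\varepsilon>0$ there are such a $\beta$ and a
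deterministic integer $n_1$ for which the solution with initial value $e^{in_1x_+}$ vanishes at
$t=1$ with probability at least $1-\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Stop $X$ when $|X|$ reaches an integer level. Then \eqref{hyp} holds as in Section
\ref{sec3}, with $\cB w=w+\nabla\cdot(\beta w)$. Apply Lemma \ref{nonlinear} with $f=0$, and let
the level tend to infinity.

(b) Choose an integer $b\ge1$ with $\gamma:=b-(b+2)\mathsf h\ge0$. For each $k\ge1$, divide the
block $[1-\frac1k,1-\frac1{k+1}]$ into $N=k^b$ steps of equal length $\delta$. This gives a grid
with $m_0=b+2$, and $N\delta^{\mathsf h}\asymp k^\gamma$.

Write the increments of $X$ in the block as
$\delta^{\mathsf h}Z_1,\dots,\delta^{\mathsf h}Z_N$. The $Z_i$ form a stationary standard
Gaussian sequence. Its correlation at distance $l$ is $O(l^{2\mathsf h-2})$, and at distance
one it is $\varrho=2^{2\mathsf h-1}-1\ne0$. On the first step of the block take the sign $+$. On
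the $i$th step, $i\ge2$, take the sign of $\varrho Z_{i-1}$. We have
\[
\operatorname{sign}(\varrho x)\,y\ge g(x,y):=\frac{|x|-|x-\varrho y|}{|\varrho|},\qquad
g_0:=\E g(Z_1,Z_2)=\sqrt{\frac2\pi}\,\frac{1-\sqrt{1-\varrho^2}}{|\varrho|}>0 .
\]
So the first $l$ steps of the block add at least $\delta^{\mathsf h}V_l$ to $\Sigma$, where
\[
V_l=-|Z_1|+\sum_{i=2}^lg(Z_{i-1},Z_i).
\]
This is a function of $(Z_i)$ with Lipschitz constant $C\sqrt N$, and $\E V_l\ge g_0l-C$. The
covariance matrix of $(Z_i)$ has norm at most $CN^{(2\mathsf h-1)_+}$. For large $k$, Gaussian
concentration gives
\[
\Prob\big(V_l<g_0(l-N/2)\text{ for some }l\le N\big)\le N\exp\big(-cN^{1-(2\mathsf h-1)_+}\big).
\]
This is summable in $k$. Almost surely, therefore, each late block adds at least $ck^\gamma$ to
$\Sigma$, and each initial part of it adds at least $-Ck^\gamma$. If $t_j$ lies in a late block
$k$, then $\Sigma_j\ge ck^{\gamma+1}$, while $\log j\le C\log k$. Hence
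$\Sigma_j/\log j\to\infty$ almost surely.

Take $\nu=\mathsf h/2$. Choose a deterministic $C_*$ such that \eqref{gain} holds with
probability at least $1-\varepsilon$, and then a deterministic $\mu_*$ as in Lemma \ref{switch}.
The letter $\s_j$ depends only on $X$ up to time $t_j$, and $\s_1$ is deterministic. So the
drift \eqref{drift} is progressively measurable. By \eqref{small} it has the required bounds for
every $\omega$. Lemma \ref{switch} gives $w(\cdot,1)=0$ whenever \eqref{gain} holds.
\end{proof}

\end{document}
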